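# Stochastic Linear Contextual Bandits with Slowly Recurring Diverse Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how quickly diverse contexts must recur for a linear contextual bandit to have bounded expected regret. We allow any stationary context process, and let $\tau$ be the time until the optimal features of every arm span the feature space. For finitely many contexts in general position, the optimal regret is of order $\mathbb E\log\min(\tau,T)$, and LinUCB-d attains it. Ergodicity is therefore not enough: the exact requirement is that return times lie in $L\log L$. For general contexts with a reward gap, LinUCB-d can fail even when $\mathbb E\log\tau<\infty$, and reweighting its dummy contexts repairs it. Under a margin condition with exponent $\gamma$ and a tail bound $\mathbb P[\tau>u]=O(u^{-\beta})$, bounded regret can be guaranteed if and only if $\beta(\gamma-1)>1$. Otherwise the minimax regret is $T^{(1+\beta-\beta\gamma)/(2+2\beta+\gamma)}$ up to logarithmic factors.

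## 1 Introduction

A system that serves a varied population can learn about each action from the users for whom that action is best. Wu, Yang and Shen (2020) turned this observation into a theorem for linear contextual bandits. If the contexts are i.i.d., rewards have a gap, and each arm is optimal on a spanning set of features, then their algorithm LinUCB-d has bounded expected regret.

In applications, however, a population may be diverse in the long run and homogeneous for long periods, as when traffic comes in bursts from one user group. Wu et al. remark, without proof, that independence is inessential. They suggest that what matters is ergodicity, understood as frequent recurrence of the favorable contexts. This leaves a natural question: *how frequent must the recurrence be?*

We answer it with no mixing assumption. Our contributions are as follows.

First, for finitely many contexts in general position, we determine the optimal order of the regret for every stationary process and every parameter with unique optimal arms. In particular, there are diverse instances with mixing contexts on which every consistent algorithm has unbounded regret.

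Second, for general contexts with a reward gap, we show that a logarithmic moment of the waiting time still suffices. LinUCB-d does not reach this threshold, but a simple modification does.

Third, without a gap, we find the exact trade-off between the frequency of near ties and the speed of recurrence. We also find the minimax exponent when bounded regret is impossible. LinUCB-d attains both without knowing anything about the process.

## 2 Problem Formulation

There are $K\ge2$ arms with unknown parameters $\theta(a)\in\mathbb R^d$. In round $t$ the learner sees a context $c_t\in\mathcal C$, pulls $a_t$, and receives $y_t=r(a_t,c_t)+\eta_t$. Here $r(a,c)=\theta(a)^\top x(a,c)$, and the features $x(a,c)$ are known.

Let $a^*(c)$ be the best arm under $c$, with ties broken by index. Let $\mathcal C_a=\{c:a^*(c)=a\}$, and let $\Delta(c)$ be the difference between the two largest mean rewards under $c$. Write $a_t^*=a^*(c_t)$ and
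$$g_t=r(a_t^*,c_t)-r(a_t,c_t),\qquad R_T=\sum_{t\le T}g_t,\qquad L_t=1+\log t .$$
The regret is *bounded* if $\mathbb E R_\infty<\infty$. An instance has *gap* $\Delta>0$ if $\Delta(c)\ge\Delta$ for all $c$.

**Assumption 1.**

1. **Bounded parameters:** $\|\theta(a)\|_2\le s$ and $\|x(a,c)\|_2\le l$.
2. **Subgaussian noise:** Given the past, $c_t$ and $a_t$, the conditional expectation of $e^{\lambda\eta_t}$ is at most $e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.
3. **Stationary context arrivals:** $(c_t)_{t\ge1}$ is a stationary process, with marginal law $\nu$.

Following Wu et al., we call an instance *diverse* if
$$\mu:=\min_a\lambda_{\min}\big(\mathbb E_{c\sim\nu}[x(a,c)x(a,c)^\top\mathbf 1\{c\in\mathcal C_a\}]\big)>0 .$$
This condition involves only $\nu$. To measure recurrence, define for a set of rounds $I$
$$G_a(I)=\sum_{t\in I:\,a_t^*=a}x(a,c_t)x(a,c_t)^\top,\qquad \Lambda(I)=\min_a\lambda_{\min}(G_a(I)).$$
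Fix $\lambda_0>0$. The *diversity time* and its tail are
$$\tau=\inf\{t\ge1:\Lambda([1,t])\ge\lambda_0\},\qquad Q(u)=\mathbb P[\tau>u].$$
Neither depends on the learner. For a diverse instance with ergodic contexts, the ergodic theorem gives $\tau<\infty$ almost surely.

In all lower bounds the noise is i.i.d. $\mathcal N(0,1)$, and the contexts, the noise and the learner's randomization are independent. The learner may know the law of the contexts. The letter $C$ denotes positive constants that may change from line to line.

## 3 Algorithm

LinUCB-d adds $d$ dummy contexts, with features $le_1,\dots,le_d$ and reward zero, to the data of each arm. Wu et al. (2020, Appendix B) show that it coincides with LinUCB with ridge penalty $l^2$. We let each dummy context count $w_t$ times.

**Algorithm 1.** Let $f(t)=1+t\log^2t$. In round $t$:

1. Set $\alpha_t=ls\sqrt{w_t}+\sqrt{(2+d)\log f(t)}$.
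2. For each arm $a$, compute
$$V_t(a)=w_tl^2\mathbf I+\sum_{u<t:\,a_u=a}x(a,c_u)x(a,c_u)^\top,$$
$$\hat r_t(a)=x(a,c_t)^\top V_t(a)^{-1}\sum_{u<t:\,a_u=a}y_ux(a,c_u),\qquad \sigma_t(a)=\|x(a,c_t)\|_{V_t(a)^{-1}}.$$
3. Pull an arm maximizing the index $\hat r_t(a)+\alpha_t\sigma_t(a)$.

The choice $w_t=1$ is **LinUCB-d**. We call the choice $w_t=L_t$ **LinUCB-w**. Both have the following property, proved in Appendix A.

**Proposition 1.** *Let $I\subseteq[1,t-1]$ and $\zeta\in(0,1]$. Suppose that $|\hat r_u(a)-r(a,c_u)|\le(1-\zeta)\alpha_u\sigma_u(a)$ for all $u\in I$ and all $a$. Then, for every arm $a$,*
$$\lambda_{\min}(V_t(a))\ge\frac{\zeta^2\Lambda(I)}{8KdL_t}.$$

**Remark:** Up to a logarithm, the learner collects as much information as the optimal policy. This needs no gap, so it holds even when the informative rounds are near ties in which the optimal arm is not pulled.

## 4 Analysis: Finite Contexts

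In this section $|\mathcal C|=n<\infty$. We take $\lambda_0$ below all positive values of $\lambda_{\min}(\sum_{c\in D}x(a,c)x(a,c)^\top)$ with $a\in[K]$ and $D\subseteq\mathcal C$. Then $\tau$ is the first time at which the optimal features of every arm span $\mathbb R^d$.

The features are in *general position* if, for each arm, the features of any $d$ or fewer distinct contexts are linearly independent. This holds for Lebesgue-almost every feature map. An algorithm is *consistent* if, under the given features and process, $\mathbb E_{\theta'}R_T=T^{o(1)}$ or smaller for every $\theta'\in(\mathbb R^d)^K$.

**Theorem 1.** *Let Assumption 1 hold with $\mathcal C$ finite and gap $\Delta>0$.*

*(a) LinUCB-d is consistent and satisfies*
$$\mathbb E R_T\le C\big(1+\mathbb E\log(\tau\wedge T)\big),$$
*where $C$ depends only on $K,d,l,s,n,\Delta,\lambda_0$.*

*(b) If the features are in general position, every consistent algorithm satisfies*
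$$\mathbb E R_T\ge C^{-1}\,\mathbb E\log(\tau\wedge T)-C',$$
*where $C$ depends only on the features and $\theta$, and $C'$ does not depend on $T$.*

Thus, in general position, a consistent algorithm can have bounded regret exactly when $\mathbb E\log\tau<\infty$. Diversity and ergodicity alone give $o(\log T)$, by dominated convergence.

Some condition on the features is needed in (b). If $x(a,c)=\mathbf 1\{a=c\}$ and every $\theta(a)>0$, LinUCB-d errs only when its confidence intervals fail, whatever $\tau$ is.

The criterion can also be stated through the process alone. Let $\rho_c=\min\{u\ge1:c_{1+u}=c\}$ be the return time of $c$, taken conditionally on $c_1=c$.

**Corollary 1.** *Consider a stationary ergodic process with full support on $n\ge2$ contexts. If*
$$\mathbb E[\rho_c\log\rho_c]<\infty\quad\text{for every }c,$$
*then LinUCB-d has bounded regret on every diverse instance with a gap. Otherwise, there is such an instance on which every consistent algorithm has unbounded regret.*

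Ergodicity gives $\mathbb E\rho_c<\infty$ (Kac, 1947), so it falls short by exactly one logarithm.

### 4.1 Sketch of the Proof of Theorem 1

The complete proofs are in Appendices B and C. The upper bound has three parts.

**Bad estimates.** The confidence intervals fail in a bounded expected number of rounds.

**Poor frames.** Split $t$ rounds into $2k$ equal frames. If fewer than $k$ frames are diverse, then most frames are poor. By Markov's inequality, this has probability at most $2Q(t/2k)$. This step replaces concentration and uses only stationarity.

**Late mistakes.** With good estimates, the window $[t,t^2]$ contains $O(\log t)$ mistakes. By Proposition 1 it contains none, unless the earlier contexts were unusually poor or the earlier estimates unusually inaccurate. Summing over $t=2^{2^j}$ produces $\mathbb E\log(\tau\wedge T)$.

For the lower bound, we show that a long wait almost always contains many visits to a context at which some sub-optimal arm cannot yet be evaluated for free. A change of measure then forces logarithmically many mistakes during the wait.

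## 5 Analysis: General Context Arrivals

We now allow an arbitrary context set and any $\lambda_0>0$. We first keep the gap.

**Theorem 2.** *Let Assumption 1 hold with gap $\Delta>0$. With $C$ depending only on $K,d,l,s,\Delta,\lambda_0$:*

*(a) LinUCB-w satisfies $\mathbb E R_T\le C\,\mathbb E L_{\tau\wedge T}$.*

*(b) LinUCB-d satisfies $\mathbb E R_T\le C\,\mathbb E[L_{\tau\wedge T}\log(2+L_{\tau\wedge T})]$.*

*(c) There is a diverse ergodic instance with gap $1$ and $\mathbb E\log\tau<\infty$ on which LinUCB-d has unbounded regret.*

By Theorem 1(b), the order in (a) cannot be improved. Part (c) shows that the weight of the dummy contexts can decide whether the regret is bounded.

The constants do not depend on the process, so (a) also sharpens the i.i.d. theory. Take $\lambda_0=l^2$. For i.i.d. contexts, the matrix Chernoff bound (Tropp, 2012) gives
$$Q(t)\le Kd\,e^{-t\mu/(8l^2)}\qquad\text{for integers }t\ge2l^2/\mu. \tag{1}$$
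Hence LinUCB-w has regret $O(1+\log(l^2/\mu))$ when the other parameters are fixed.

Next we remove the gap.

**Assumption 2.** For some $\beta,\gamma,B>0$:

1. **Margin:** $\nu(\Delta(c)\le\varepsilon)\le B\varepsilon^\gamma$ for all $\varepsilon>0$.
2. **Recurrence:** $Q(u)\le Bu^{-\beta}$ for all $u>0$.

Define
$$\kappa=\frac{\beta\gamma}{1+\beta},\qquad \chi=\frac{1-\kappa}{2+\gamma-\kappa}=\frac{1+\beta-\beta\gamma}{2+2\beta+\gamma}.$$
Note that $\kappa>1$ if and only if $\beta(\gamma-1)>1$.

**Theorem 3.** *Under Assumptions 1 and 2, both LinUCB-d and LinUCB-w satisfy*
$$\mathbb E R_T\le\begin{cases}C,&\beta(\gamma-1)>1,\\ C\,T^{\chi}L_T^{3+2\beta},&\beta(\gamma-1)\le1,\end{cases}$$
*where $C$ depends only on $K,d,l,s,\lambda_0,\beta,\gamma,B$.*

**Theorem 4.** *Let $\beta(\gamma-1)\le1$, $K=2$ and $d=l=s=\lambda_0=1$. There are $B$ and $C$, depending only on $\beta$ and $\gamma$, with the following property. For every $T\ge C$ there are a stationary ergodic process and a set $\Theta$ of parameters, all diverse and satisfying Assumption 2, such that every algorithm has some $\theta\in\Theta$ with*
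$$\mathbb E_\theta R_T\ge T^\chi/C,\qquad \limsup_{t\to\infty}t^{-\chi}\,\mathbb E_\theta R_t\ge1/C,\qquad \mathbb E_\theta R_\infty=\infty .$$

The first inequality identifies the minimax exponent. The other two concern one fixed instance, and the last settles the critical line. The condition for bounded regret can be rewritten as
$$\frac1\gamma+\frac1{1+\beta}<1 .$$
Here $\gamma$ is the tail exponent of the inverse gap. By identity (8) below, waiting times with tail exponent $\beta$ correspond to return times with tail exponent $1+\beta$. The transition therefore occurs where these two exponents are Hölder conjugate.

**Remark:** As $\beta\to\infty$, $\chi$ tends to the i.i.d. exponent $(1-\gamma)/2$. For any finite $\gamma$, however, slow enough recurrence forces polynomial regret despite diversity.

## 6 Examples

### 6.1 Processes Built from Words

Take countably many finite words $W$ over $\mathcal C$, with positive weights $\pi(W)$ summing to one. Consider the Markov chain on pairs $(W,i)$, $1\le i\le|W|$, that moves through the current word. After the last letter it starts a new word $W'$, chosen with probability proportional to $\pi(W')/|W'|$.

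This chain is irreducible, with stationary law $\pi(W)/|W|$. Start it from this law and let $c_t$ be the current letter. The resulting *word process* is stationary and ergodic, and it is mixing if some word has length one. Round 1 falls in $W$ with probability $\pi(W)$, at a uniform position.

### 6.2 Two Contexts

Let $K=n=2$, $d=1$ and $\theta(1)=\theta(2)=1$. Let $x(a,c)$ equal $1$ if $a=c$ and $1/2$ otherwise. For $k\ge1$, give the word $1^{k-1}2$ a weight $\pi_k\propto1/(k\log^{1+p}(k+1))$, where $p>0$. This instance is diverse and mixing.

The wait for context 1 has a geometric tail. The wait for context 2 exceeds $t$ with probability $\sum_{k>t}\pi_k(1-t/k)\asymp(\log t)^{-p}$. Since $\mathbb E\log(\tau\wedge T)=\int_1^TQ(u)\,du/u$, Theorem 1 shows that the optimal regret has order
$$(\log T)^{1-p}\ \ (p<1),\qquad\log\log T\ \ (p=1),\qquad 1\ \ (p>1).$$

## 7 Related Work

Bounded regret under diversity was proved for i.i.d. contexts by Wu et al. (2020) and, with a shared parameter, by Hao et al. (2020). Papini et al. (2021) proved the spanning condition necessary for finitely many i.i.d. contexts. Their upper bound grows as $\log^2(1/\mu)$, and under a margin condition with $\gamma>2$ they obtain $O(\log^2T)$. In the present model, our results give $\log(1/\mu)$ and, by (1), bounded regret for all $\gamma>1$. For i.i.d. covariates, the threshold $\gamma=1$ goes back to Goldenshluger and Zeevi (2009); see Bastani et al. (2021) for greedy policies.

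Two works are closest to our question. Kang and Kumar (2023) give a sufficient condition for bounded regret with finitely many users whose arrivals need not be i.i.d. They verify it for exponential and subgaussian inter-arrival times. Degenne et al. (2018) show that free observations arriving at rate $\epsilon$ in a multi-armed bandit lead to regret of order $\log(1/\epsilon)$. Their law is the precursor of our $\mathbb E\log\tau$. We borrow their idea of applying a lower bound before the free information has arrived.

For dependent contexts, Buyukkalayci et al. (2026) obtain $\tilde O(\sqrt T)$ regret under uniform geometric ergodicity. Blanchard et al. (2023) characterize the processes that allow sublinear regret in universal learning. We know of no earlier necessary and sufficient recurrence condition for bounded regret, and no earlier rate coupling recurrence with the margin.

Several of our tools are standard. The confidence bound and the potential lemma are those of Abbasi-Yadkori et al. (2011), and mistakes are counted by scale as in He et al. (2021). A logarithmic ridge penalty appears in Faury et al. (2020). The change of measure follows Lai and Robbins (1985) and Hao et al. (2020). Nested parameter intervals appear in the lower bound of Li et al. (2019), and fixed-instance lower bounds in Antos and Lugosi (1998).

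## 8 Conclusions

We have determined how quickly diverse contexts must recur. With a gap, the threshold is a logarithmic moment of the diversity time. With margin exponent $\gamma>1$, it is a polynomial tail of exponent $1/(\gamma-1)$. We have not optimized the dependence on $K$, $d$ and $\Delta$, or the logarithmic factor in Theorem 3.

---

# Supplementary Material

## A Proof of Proposition 1

We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) in the following form. If $\|z_i\|_2\le l$, $w\ge1$ and $H_i=wl^2\mathbf I+\sum_{j<i}z_jz_j^\top$, then
$$\sum_{i=1}^N\|z_i\|^2_{H_i^{-1}}\le2d\log(1+N/w). \tag{2}$$

For $u\in I$, comparing the indices of $a_u^*$ and $a_u$ gives
$$r(a_u^*,c_u)+\zeta\alpha_u\sigma_u(a_u^*)\le r(a_u,c_u)+2\alpha_u\sigma_u(a_u).$$
Hence $\sigma_u(a_u^*)\le2\sigma_u(a_u)/\zeta$. Since $V_u(a)\preceq V_t(a)$ and $G_a(I)\succeq\Lambda(I)\mathbf I$,
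$$\frac{\Lambda(I)}{\lambda_{\min}(V_t(a))}\le\operatorname{tr}\big(V_t(a)^{-1}G_a(I)\big)\le\sum_{u\in I}\sigma_u(a_u^*)^2\le\frac4{\zeta^2}\sum_{u<t}\sigma_u(a_u)^2\le\frac{8KdL_t}{\zeta^2}.$$
The last step uses $w_u\ge1$ and applies (2) with $w=1$ to each arm. ∎

## B Proof of the Upper Bounds

The lemmas in this appendix hold for both algorithms. Their constants depend only on $K,d,l,s,\lambda_0$. We repeatedly use $g_t\le2ls$ and $\alpha_t^2\le CL_t$.

### B.1 Bound the Regret over Bad Rounds

Let $S_t(a)=\sum_{u<t:\,a_u=a}\eta_ux(a,c_u)$, and let $\bar V_t(a)$ be $V_t(a)$ with $w_t$ replaced by $1$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that for each $a$, with probability at least $1-e^{-z}$,
$$\|S_t(a)\|^2_{\bar V_t(a)^{-1}}\le2z+\log\big(l^{-2d}\det\bar V_t(a)\big)\quad\text{for all }t.$$
The last logarithm is at most $d\log t$. Therefore
$$Z:=\sup_{t,a}\tfrac12\big(\|S_t(a)\|^2_{\bar V_t(a)^{-1}}-d\log t\big)\ge0\quad\text{satisfies}\quad\mathbb P[Z>z]\le Ke^{-z}. \tag{3}$$

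The estimation error equals $x(a,c_t)^\top V_t(a)^{-1}(S_t(a)-w_tl^2\theta(a))$. We have $V_t(a)\succeq\bar V_t(a)$ and $V_t(a)\succeq w_tl^2\mathbf I$. By Cauchy–Schwarz,
$$|\hat r_t(a)-r(a,c_t)|\le\bar\alpha_t\sigma_t(a),\qquad\bar\alpha_t:=ls\sqrt{w_t}+\sqrt{2Z+d\log t}. \tag{4}$$

Call round $t$ *good* if $t\ge3$ and $Z\le\log f(t)$, and *bad* otherwise. Since $f(t)\ge t$ for $t\ge3$, a good round has $\bar\alpha_t\le\alpha_t$, and hence
$$g_t\le2\alpha_t\sigma_t(a_t). \tag{5}$$
By (3), the expected regret over all bad rounds is at most $2ls\,(2+K\sum_{t\ge3}1/f(t))\le C$.

### B.2 Bound the Number of Mistakes

Let $M_t(\varepsilon)$ be the number of good rounds $u\le t$ with $g_u\ge\varepsilon$.

**Lemma 1.** *For $\varepsilon>0$,*
$$M_t(\varepsilon)\le\frac{CL_t}{\varepsilon^2}\min\Big\{L_t,\ \log\Big(2+\frac{L_t}{w_t\varepsilon^2}\Big),\ |\mathcal C|\Big\}.$$

*Proof.* By (5), each counted round satisfies $\varepsilon^2\le CL_u\sigma_u(a_u)^2$.

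Fix an arm $a$. Let $z_1,\dots,z_N$ be its features in the counted rounds in which it is pulled, and define $H_i$ as in (2) with $w=w_t$. The ratio $w_u/L_u$ is nonincreasing, so in the $i$th such round $V_u(a)/L_u\succeq H_i/L_t$. Thus $\varepsilon^2\le CL_t\|z_i\|^2_{H_i^{-1}}$, and (2) yields
$$N\le CL_t\varepsilon^{-2}\log(1+N/w_t).$$
Since $N\le t$, the first bound follows.

For the second, put $y=N/w_t$ and $b=CL_t/(w_t\varepsilon^2)$, so that $y\le b\log(1+y)$. As $\log(1+y)\le\sqrt y$, we get $y\le b^2$. Substituting back gives $y\le2b\log(1+b)$.

For the third, suppose $a$ has already been pulled $N$ times under $c_u$, and write $x=x(a,c_u)$. Then $V_u(a)\succeq l^2\mathbf I+Nxx^\top$, so $\sigma_u(a)^2\le1/(1+N)$. Each arm-context pair is therefore counted at most $CL_t/\varepsilon^2$ times. ∎

### B.3 Bound the Probability of Late Mistakes

**Lemma 2.** *For an interval $I$ of $t$ rounds and an integer $k\ge1$,*
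$$\mathbb P[\Lambda(I)<k\lambda_0]\le2Q(t/2k).$$

*Proof.* Let $m=\lfloor t/2k\rfloor$. If $m=0$, the right side equals $2$. Otherwise choose $2k$ disjoint frames of $m$ consecutive rounds in $I$, and call a frame $F$ poor if $\Lambda(F)<\lambda_0$. By stationarity, each frame is poor with probability $Q(m)=Q(t/2k)$. If $\Lambda(I)<k\lambda_0$, more than $k$ frames are poor. Markov's inequality finishes the proof. ∎

**Lemma 3.** *For an integer $t\ge2$ and $\varepsilon\in(0,2ls]$,*
$$\mathbb P\big[\text{some good }u\in[t,t^2]\text{ has }g_u\ge\varepsilon\big]\le Ct^{-3/4}+2Q\Big(\frac{t\varepsilon^2}{CL_t^2}\Big).$$

*Proof.* We may assume $t\ge6$. Let $I=[\lceil t/2\rceil,t-1]$, which has $\lfloor t/2\rfloor$ rounds. By (3), outside an event of probability $Ct^{-3/4}$ we have $Z\le\frac34\log(t/2)$. In that case every $u\in I$ satisfies
$$\alpha_u-\bar\alpha_u\ge\big(\sqrt{d+2}-\sqrt{d+3/2}\big)\sqrt{\log u}\ge\zeta\alpha_u$$
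for a constant $\zeta=\zeta(d,l,s)>0$. So Proposition 1 applies. By (5), every good $u\in[t,t^2]$ then has
$$g_u^2\le\frac{4\alpha_u^2l^2}{\lambda_{\min}(V_t(a_u))}\le\frac{CL_t^2}{\Lambda(I)}.$$
Thus $g_u\ge\varepsilon$ forces $\Lambda(I)<k\lambda_0$ for a deterministic integer $k\le CL_t^2/\varepsilon^2$. Apply Lemma 2. ∎

### B.4 Put Everything Together

Constants may now depend on the additional parameters listed in each theorem.

**Regret bounds in Theorems 1(a), 2(a) and 2(b).** Let $h(u)=u$ in the first two cases, and $h(u)=u\log(2+u)$ in the third. Put $t_j=2^{2^j}$ for $j\ge0$. The windows $[t_j,t_j^2]$ cover all rounds after the first, and Lemma 1 gives $M_{t_j^2}(\Delta)\le Ch(2^j)$.

For $j\ge C$ we have $t_j\Delta^2/(CL_{t_j}^2)\ge\sqrt{t_j}$. Also, $\sum_jh(2^j)t_j^{-3/4}$ converges. Lemma 3 therefore gives
$$\mathbb E R_T\le C+C\,\mathbb E\sum_{j\ge0}h(2^j)\,\mathbf 1\{t_j\le T,\ \tau>\sqrt{t_j}\}.$$
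Every nonzero term has $2^j\le2\log_2(\tau\wedge T)\le3L_{\tau\wedge T}$. Since $h(2u)\ge2h(u)$, the sum is at most $2h(3L_{\tau\wedge T})\le Ch(L_{\tau\wedge T})$. ∎

**Consistency in Theorem 1(a).** Let the true parameters have norm at most $s'$, possibly larger than $s$. Then (4) holds with $s'$ in place of $s$. For large $t$, inequality (5) can fail only if
$$Z>\log t-ls'\sqrt{(d+2)\log t}.$$
By (3), this has probability at most $t^{-1+o(1)}$. In the remaining rounds, the third argument of Lemma 1, applied with the smallest positive reward difference, allows $O(\log T)$ mistakes. ∎

**Theorem 3.** For $i\ge1$ let $\varepsilon_i=2ls\,2^{-i}$. Let $U_i$ be the expected regret over good rounds $u\le T$ with $g_u\in(\varepsilon_i,2\varepsilon_i]$. Such a round has $\Delta(c_u)\le2\varepsilon_i$, so the margin condition gives
$$U_i\le CT\,2^{-i(1+\gamma)}. \tag{6}$$

For a second bound, put $t_0=\lceil2^{i(2+\gamma-\kappa)}\rceil\ge4^i$ and $t_{j+1}=t_j^2$. Use the margin condition before $t_0$, and Lemmas 1 and 3 on each window $[t_j,t_j^2]$:
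$$U_i\le Ct_0\varepsilon_i^{1+\gamma}+\frac C{\varepsilon_i}\sum_{j\ge0}L_{t_j}^{2+2\beta}\Big(t_j^{-3/4}+(t_j\varepsilon_i^2)^{-\beta}\Big).$$
We have $L_{t_j}\le2^jL_{t_0}$ and $t_j/t_0\ge2^{2^j-1}$, so the sum is at most $C$ times its first term. Since $\beta(\gamma-\kappa)=\kappa$,
$$U_i\le Ci^{2+2\beta}\big(2^{i(1-\kappa)}+2^{-i/2}\big). \tag{7}$$

If $\kappa>1$, (7) is summable. If $\kappa\le1$, use (7) for $i\le\lceil(\log_2T)/(2+\gamma-\kappa)\rceil$ and (6) for larger $i$. The two ranges contribute at most $CT^\chi L_T^{3+2\beta}$ and $CT^\chi$. ∎

## C Proof of Theorem 1(b) and Corollary 1

Let $D_u=\{c_1,\dots,c_u\}$. In general position, $\tau>u$ means that $|D_u\cap\mathcal C_a|<d$ for some arm $a$. Let $N_u$ be the number of rounds $t\le u$ with $a_t\ne a_t^*$. The objects $\mathcal C_a$, $a_t^*$ and $N_u$ always refer to the parameter $\theta$.

### C.1 A Long Wait Contains a Costly Context

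Consider triples $(b,D,c)$ with $D\subseteq\mathcal C_b$, $|D|<d$ and $c\notin\mathcal C_b$. For an integer $m\ge1$ and $u\in\{m,2m^3\}$, define
$$\mathcal E(u,b,D,c)=\{D_u\cap\mathcal C_b=D,\ \text{and }c\text{ occurs at least }m/n\text{ times in }[1,u]\}.$$

**Lemma 4.** *The union of these events has probability at least $Q(2m^3)-K/m$.*

*Proof.* Let $\mathcal A_{a,v}$ be the event that $a_v^*\ne a$ and that at most $m$ rounds $t\in[v,v+m^3-1]$ have $a_t^*\ne a$. At most $m$ of the events $\mathcal A_{a,1},\dots,\mathcal A_{a,m^3}$ can occur together, because the window of the earliest contains the starting rounds of all the others. By stationarity, $\mathbb P[\mathcal A_{a,v}]\le m^{-2}$. The union over $a\in[K]$ and $v\le m$ thus has probability at most $K/m$.

Suppose this union fails and $\tau>2m^3$. Choose $a$ with $|D_{2m^3}\cap\mathcal C_a|<d$. There are two cases.

- If $a_v^*=a$ for all $v\le m$, take $u=m$, any $b\ne a$, $D=\emptyset$, and the most frequent context $c$ in $[1,m]$.
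- Otherwise, more than $m$ rounds in $[1,2m^3]$ have $a_t^*\ne a$. Take $u=2m^3$, $b=a$, $D=D_u\cap\mathcal C_a$, and the most frequent context $c$ among those rounds. ∎

### C.2 Change of Measure

Fix $(b,D,c)$. By general position, there is a vector orthogonal to $\{x(b,c'):c'\in D\}$ but not to $x(b,c)$. Add a suitable multiple of it to $\theta(b)$. This gives a parameter $\theta'$ under which $b$ beats every other arm at $c$ by at least $1$.

There are finitely many triples. Let $B_0$ bound the squared change in every mean reward over all of them, and set $\delta=1/(4B_0)$. Define
$$\mathcal A=\mathcal E(u,b,D,c)\cap\{N_u\le\delta\log m\}.$$

Let $\phi_t$ be the mean reward of $a_t$ at $c_t$ under $\theta'$ minus that under $\theta$. On $\mathcal A$, if $t\le u$ and $\phi_t\ne0$, then $a_t=b$ and $c_t\notin\mathcal C_b$. Such a round is counted in $N_u$. Hence $\sum_{t\le u}\phi_t^2\le\frac14\log m$ on $\mathcal A$.

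Let $\eta_t'$ be the noise under $\theta'$. The likelihood ratio $\mathcal L=d\mathbb P_\theta/d\mathbb P_{\theta'}$ of the first $u$ rounds satisfies
$$\mathcal L^2=\exp\Big(-2\sum_{t\le u}\phi_t\eta_t'-2\sum_{t\le u}\phi_t^2\Big)\cdot\exp\Big(\sum_{t\le u}\phi_t^2\Big).$$
The first factor has mean one under $\theta'$. By Cauchy–Schwarz,
$$\mathbb P_\theta[\mathcal A]^2\le\mathbb P_{\theta'}[\mathcal A]\;\mathbb E_{\theta'}[\mathbf 1_{\mathcal A}\mathcal L^2]\le m^{1/4}\,\mathbb P_{\theta'}[\mathcal A].$$

On $\mathcal A$, arm $b$ is pulled at $c$ at most $\delta\log m$ times up to round $u$. For large $m$, the regret under $\theta'$ is then at least $m/(2n)$. Consistency gives $\mathbb E_{\theta'}R_{2m^3}=O(m^{1/4})$, so $\mathbb P_{\theta'}[\mathcal A]=O(m^{-3/4})$. It follows that $\mathbb P_\theta[\mathcal A]=O(m^{-1/4})$.

### C.3 Put Everything Together

Lemma 4 and a union bound over $(u,b,D,c)$ give
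$$\mathbb P_\theta[N_{2m^3}>\delta\log m]\ge Q(2m^3)-O(m^{-1/4}).$$
Take $m=2^j$. Since $N_t$ is nondecreasing,
$$\frac{\mathbb E N_T}{\delta\log2}\ge\sum_{j\ge1}\mathbb P[N_T>j\delta\log2]\ge\sum_{j\ge1:\ 2\cdot8^j\le T}Q(2\cdot8^j)-O(1)\ge\mathbb E\log_8(\tau\wedge T)-O(1).$$
Theorem 1(b) follows from $R_T\ge\Delta N_T$. ∎

For Corollary 1, let $\tau_c$ be the first round in which $c$ occurs. It is almost surely finite by ergodicity. Stationarity gives Kac's identity
$$\mathbb P[\tau_c=t]=\mathbb P[c_2,\dots,c_t\ne c]-\mathbb P[c_1,\dots,c_t\ne c]=\nu(c)\,\mathbb P[\rho_c\ge t]. \tag{8}$$
Hence $\mathbb E\log\tau_c=\nu(c)\,\mathbb E\log(\rho_c!)$, which is finite exactly when $\mathbb E[\rho_c\log\rho_c]$ is.

Every diverse instance has $\tau\le\max_c\tau_c$. Equality holds when $K=n$, $d=1$, $\theta(a)=1$, and $x(a,c)$ is $1$ for $a=c$ and $1/2$ otherwise. That instance is diverse, has a gap, and is in general position. Both claims now follow from Theorem 1. ∎

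## D Proof of Theorem 2(c)

Take $K=2$, $d=l=s=\lambda_0=1$ and $(\theta(1),\theta(2))=(1,0)$. Identify a context with its feature pair $(x(1,c),x(2,c))$. For $j\ge j_0$, with $j_0$ large, put
$$\epsilon_j=32/j,\qquad J_j=\lfloor\epsilon_j^{-1}\log(1/\epsilon_j)\rfloor,\qquad z_{j,i}=\sqrt{\epsilon_j(1+\epsilon_j)^{i-1}}\le1\quad(1\le i\le J_j).$$
The word $W_j$ consists of $2^j$ copies of $(1,0)$, then the *ramp* $(1,z_{j,1}),\dots,(1,z_{j,J_j})$, and finally $(-1,1)$. Its length is at most $2^{j+1}$. Give it weight $\pi_j\propto(j\log j)^{-2}$.

The instance is diverse and has gap $1$. If round 1 falls in $W_j$, then $\tau\le|W_j|+1$. Thus $\mathbb E\log\tau\le C\sum_jj\pi_j<\infty$.

With probability at least $\pi_j/4$, round 1 is among the first $2^{j-1}$ letters of $W_j$. Given the contexts, (3) shows that $Z\le1$ with probability at least $1-2/e$. Suppose both events occur, so that every round $t\ge3$ is good.

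In a good round with context $(1,0)$, arm 1 has index at least $1$ and arm 2 has index $0$. Hence $V_t(1)\ge2^{j-1}$ on the ramp, where $2^{j-1}\le t\le2^{j+1}$. The index of arm 1 there is at most $1+2\alpha_t2^{-(j-1)/2}\le2$.

At step $i$ of the ramp,
$$V_t(2)\le1+\sum_{i'<i}z_{j,i'}^2=(1+\epsilon_j)^{i-1},$$
so $\sigma_t(2)^2\ge\epsilon_j$. Since $\log t>j/2\ge4$, inequality (4) shows that the index of arm 2 is at least
$$\big(\sqrt{3\log t}-\sqrt{2+\log t}\big)\sqrt{\epsilon_j}\ge\tfrac12\sqrt{\epsilon_j\log t}>2 .$$

LinUCB-d therefore errs on the entire ramp. The starting events are disjoint for different $j$, so
$$\mathbb E R_\infty\ge C^{-1}\sum_j\pi_jJ_j\ge C^{-1}\sum_{j\ge j_0}\frac1{j\log j}=\infty.\qquad∎$$

## E Proof of Theorem 4

### E.1 The Construction

Let $\varepsilon_0=1$ and $\varepsilon_1=(20/T)^{1/(2+\gamma-\kappa)}$. Choose $\varepsilon_2,\varepsilon_3,\dots>0$ so that
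$$\varepsilon_j\le\varepsilon_{j-1}/8,\qquad4^j\varepsilon_j^\kappa\le\varepsilon_{j-1}^\gamma\qquad(j\ge1). \tag{9}$$
For $j=1$, (9) holds once $T\ge C$. Put
$$m_j=\lceil\varepsilon_j^{\kappa-\gamma}\rceil,\qquad k_j=\lceil\varepsilon_j^{-2}\rceil,\qquad T_j=k_j(3m_j+2)\le20\,\varepsilon_j^{-(2+\gamma-\kappa)} .$$
In particular $T_1\le T$.

The set $\Theta$ is indexed by $\xi\in\{\pm1\}^{\mathbb N}$, with $\theta(1)=1$ and $\theta(2)=\vartheta_\xi:=\sum_{j\ge1}\xi_j\varepsilon_j\in[-1/7,1/7]$.

Contexts are again feature pairs. For $j\ge1$ and $\omega\in\{\pm1\}^{j-1}$, let $z_\omega=\sum_{i=1}^{j-1}\omega_i\varepsilon_i$ and define:

- two *tests*, $(z_\omega,1)$ and $(-z_\omega,-1)$;
- two *guards*, $(z_\omega+\varepsilon_{j-1}/2,\,1)$ and $(-z_\omega+\varepsilon_{j-1}/2,\,-1)$;
- a *triple*, consisting of $(1,0)$ and the two guards;
- a *segment*, consisting of $m_j$ triples followed by the two tests.

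The level-$j$ word $W_\omega$ is the *opening pair* $(1,0),(-1,1)$ followed by $2k_j$ segments. Give it weight $\varepsilon_j^\kappa$. By (9), level $j$ has total weight at most $2^{-j-1}\varepsilon_{j-1}^\gamma$. Give the remaining weight, which is at least $1/2$, to the opening pair alone.

This word process does not depend on $\xi$. The two letters of the opening pair favor arms 1 and 2 respectively, with gaps at least $1/2$. Every parameter in $\Theta$ is therefore diverse.

### E.2 Verify Assumption 2

Fix $\xi$, and call $W_\omega$ *matched* if $\omega$ is a prefix of $\xi$. By (9), $\sum_{i>j}\varepsilon_i\le\varepsilon_j/7$. This gives the following at level $j$.

- **Matched word.** Here $\xi_j(\vartheta_\xi-z_\omega)\in[\frac67\varepsilon_j,\frac87\varepsilon_j]$. Arm 2 is optimal at exactly one test, determined by $\xi_j$. Arm 1 is optimal at both guards, with gap at least $\varepsilon_{j-1}/4\ge\varepsilon_j$.
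- **Unmatched word.** Here $|\vartheta_\xi-z_\omega|\ge\frac{12}7\varepsilon_{j-1}$. Arm 2 is optimal at one guard, and all tests and guards have gap at least $\varepsilon_{j-1}$.

**Margin.** The tests of the matched level-$j$ word have mass at most $\varepsilon_j^\kappa/m_j\le\varepsilon_j^\gamma$. All other letters at level $j$ have gap at least $\varepsilon_{j-1}/4$ and total mass at most $\varepsilon_{j-1}^\gamma$. Summing geometric series,
$$\nu(\Delta(c)\le\varepsilon)\le\mathbf 1\{\varepsilon\ge\tfrac12\}+\sum_{j\ge1:\ \varepsilon_j\le7\varepsilon/6}\varepsilon_j^\gamma+\sum_{j\ge1:\ \varepsilon_{j-1}\le4\varepsilon}\varepsilon_{j-1}^\gamma\le B\varepsilon^\gamma .$$

**Recurrence.** The time $\tau$ has occurred once we have seen $(1,0)$ and a letter at which arm 2 is optimal with feature $\pm1$. Any five consecutive letters after the opening pair of a word include a complete set of triple letters. Every word begins with the opening pair, and that pair is always followed by $(1,0)$.

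Hence $\tau\le6$ unless round 1 falls in a matched word. In the matched level-$j$ word, $\tau\le3m_j+3\le12\varepsilon_j^{\kappa-\gamma}$. Since $\beta(\gamma-\kappa)=\kappa$,
$$Q(u)\le\mathbf 1\{u<6\}+\sum_{j:\ \varepsilon_j^\kappa<(12/u)^\beta}\varepsilon_j^\kappa\le Bu^{-\beta}.$$
In both bounds, $B$ depends only on $\beta$ and $\gamma$.

### E.3 Bound the Regret at One Level

Fix an algorithm and $\omega\in\{\pm1\}^{j-1}$. Let $\mathcal S_\omega$ be the event that round 1 falls in the first $k_j$ segments of $W_\omega$. It has probability at least $\varepsilon_j^\kappa/3$. On this event, the first $T_j$ rounds lie within the segments of $W_\omega$ and contain exactly $2k_j$ tests.

Take any sequences $\xi^+$ and $\xi^-$ extending $(\omega,+1)$ and $(\omega,-1)$. Let $P^\pm$ be the corresponding laws of the first $T_j$ rounds given $\mathcal S_\omega$, and let $R^\pm$ be the expected regrets under these laws. We claim that
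$$R^++R^-\ge e^{-15}/(4\varepsilon_j). \tag{10}$$

We may assume $R^+\le1/\varepsilon_j$. The two reward laws differ only when arm 2 is pulled at a test or a guard, and each such pull at a guard costs at least $\varepsilon_j$. By the chain rule,
$$\mathrm{KL}(P^+,P^-)\le\tfrac12\big(\tfrac{16}7\varepsilon_j\big)^2\big(2k_j+R^+/\varepsilon_j\big)\le15 .$$

At every test, the two parameters have opposite optimal arms, with gaps at least $\varepsilon_j/2$. Let $\mathcal A$ be the event that at least $k_j$ tests are answered wrongly for $\xi^+$. On $\mathcal A^c$, at least $k_j$ are answered wrongly for $\xi^-$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P^+[\mathcal A]+P^-[\mathcal A^c]\ge\frac12e^{-\mathrm{KL}(P^+,P^-)}$. Thus $R^++R^-\ge k_j\varepsilon_je^{-15}/4$, which proves (10).

### E.4 Put Everything Together

Inequality (10) holds for every pair of extensions. So for each $\omega$ there is a sign such that *every* sequence extending $\omega$ by that sign has conditional regret at least $e^{-15}/(8\varepsilon_j)$.

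Choose these signs recursively, starting from the empty prefix. This produces a single $\xi$ such that, with $\omega_j=(\xi_1,\dots,\xi_{j-1})$,
$$\mathbb E_\xi\big[R_{T_j}\mathbf 1_{\mathcal S_{\omega_j}}\big]\ge\varepsilon_j^{\kappa-1}/C\qquad\text{for all }j\ge1 .$$

For $j=1$ this gives $\mathbb E_\xi R_T\ge T^\chi/C$. For general $j$ it gives $\mathbb E_\xi R_{T_j}\ge T_j^\chi/C$, and $T_j\to\infty$. Finally, the events $\mathcal S_{\omega_j}$ are disjoint and $\kappa\le1$, so
$$\mathbb E_\xi R_\infty\ge C^{-1}\sum_{j\ge1}\varepsilon_j^{\kappa-1}=\infty.\qquad∎$$
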